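# Bounding the Tree-width Makes Exact Learning of Bayesian Networks Harder

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal Bayesian network on $n$ variables can be found in time $2^n n^{O(1)}$. For networks of tree-width at most $w$, Korhonen and Parviainen (2013) obtained only $3^n n^{w+O(1)}$, and they suspected that the width bound makes the problem harder. We establish this in three senses. First, when $w$ is part of the input, the problem can be solved in time $n^{o(n)}$ if and only if cliques of polylogarithmic size $\kappa$ can be detected in $m$-vertex graphs in time $m^{o(\kappa)}$. Second, without any hypothesis, every exact linear programming formulation has $w^{\Omega(w)}$ inequalities for $w\le n/2$. Third, for dynamic programming with maximisation and addition, a superpolynomial gap opens already at $w=2$. We determine the optimal number of operations to be $2^{n+\Theta(w\log^2 n)}$ for all $2\le w\le n^{1-\varepsilon}$.

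## 1 INTRODUCTION

### 1.1 Learning with and without a width bound

The input to score-based structure learning is a set $N$ of $n$ nodes and a table of local scores $f_v(S)$. A directed acyclic graph (DAG) $A$ with parent sets $A_v$ has score
$$f(A)=\sum_{v\in N}f_v(A_v).$$
Maximising this score is NP-hard (Chickering, 1996), but dynamic programming does it with $O(n^22^n)$ operations (Silander and Myllymäki, 2006).

The cost of inference in the learned network is governed by the tree-width of its moralised graph. This motivates *bounded tree-width learning*, where we maximise over DAGs of tree-width at most $w$ (Elidan and Gould, 2008). Korhonen and Parviainen (2013) proved this problem NP-hard for each fixed $w\ge2$ and solved it in time $3^nn^{w+O(1)}$. Later exact methods use integer programming or maximum satisfiability (Berg et al., 2014; Nie et al., 2014; Parviainen et al., 2014), but we know of no better published worst-case bound.

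Korhonen and Parviainen pointed out the gap between the two running times and suggested that the width bound adds real difficulty. The gap has two parts. One is the base 3. The other is the factor $n^w$, which makes the running time factorial when $w$ is proportional to $n$.

Results on neighbouring problems do not settle whether either part is needed. Other constraints on the moralised graph cause parameterised hardness (Grüttemeier and Komusiewicz, 2022). On the other hand, chordal Markov networks can be learned in time $4^nn^{O(1)}$ under any width bound (Kangas et al., 2014), and polytrees of bounded in-degree in time $O((2+\varepsilon)^n)$ (Harviainen et al., 2026).

### 1.2 Learning in factorial time

Our first result applies to all algorithms. It says exactly what would be needed to escape factorial time.

**Theorem 1.** *The following statements are equivalent.*

*(a) For every $\varepsilon>0$, the optimal score of a DAG of tree-width at most $w$ can be computed in time $O(n^{\varepsilon n})$, where $w$ is part of the input and the scores are integers in $[-n,n]$.*

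*(b) For all $\alpha,\varepsilon>0$, one can decide in time $O(m^{\varepsilon\kappa})$ whether an $m$-vertex graph has a $\kappa$-clique, whenever $(\log m)^\alpha\le\kappa\le\log m$.*

In particular, a learning algorithm with running time $2^{O(n)}n^{o(w)}$ would imply (b). We could then look for cliques of size $3\log m$, by padding the graph, and so detect a planted clique in a random graph in time $O(m^{\varepsilon\log m})$ for every $\varepsilon$. That task is conjectured to need time $m^{\Omega(\log m)}$ (Manurangsi et al., 2021).

Factorial lower bounds for other problems have been derived from the Exponential Time Hypothesis (Cygan et al., 2017). Recent preprints refute that hypothesis (see Gaspers, 2026), and we make no use of it.

The same construction gives an unconditional bound. Encode a DAG by the indicators of the events $A_v=S$, as integer programming methods do. Let $P_{n,w}$ be the convex hull of the encodings of DAGs of tree-width at most $w$.

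**Theorem 2.** *For $n\ge2w$, every linear program whose feasible region projects onto $P_{n,w}$ has $w^{\Omega(w)}$ inequalities.*

Without the width bound, $O(n^22^n)$ inequalities suffice; see Section 2.3. Imposing the bound $w=\lfloor n/2\rfloor$ thus raises the size from $2^{O(n)}$ to $n^{\Omega(n)}$.

Theorems 1 and 2 are proved in Section 4. The idea is that a topological order can serve as a *write-once memory* in the sense of Rivest and Shamir (1982), and so can a tree-decomposition. Each stores $\Theta(n\log n)$ bits over its lifetime, and one parent set can read from both.

### 1.3 Learning with small tree-width

For fixed $w$ the factor $n^w$ is polynomial, and the question is whether $2^nn^{O(1)}$ can be reached. We answer it for dynamic programs whose operations are maximisation and addition. The algorithms of Silander and Myllymäki and of Korhonen and Parviainen are both of this kind. Let $L(n,w)$ be the least number of operations in such a program for bounded tree-width learning.

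**Theorem 3.** *There is a constant $c>0$ such that, for $2\le w\le cn$,*
$$2^{\,n+cw\log^2(n/w)}\;\le\;L(n,w)\;\le\;2^{\,n+O(w\log^2n)}.$$
*The upper bound is attained by an explicit algorithm that finds an optimal DAG for arbitrary real scores.*

Section 5 contains the proof. For $2\le w\le n^{1-\varepsilon}$ the two bounds meet at $2^nn^{\Theta(w\log n)}$. So the base can be lowered from 3 to 2, but no such program runs in time $2^nn^{O(1)}$, even for $w=2$. This also separates tree-width from path-width, for which $2^nn^{w+O(1)}$ operations suffice (Korhonen and Parviainen, 2013, Remark 14).

The upper bound rests on the familiar logarithmic relation between tree-width and path-width (Korach and Solel, 1993). The lower bound counts the solutions that pass through one addition gate, following Jerrum and Snir (1982). It also uses the fact that a binary tree has no subset of small boundary at certain sizes, with which Hrubeš and Yehudayoff (2016) separated monotone circuits from branching programs. Our bound holds for all circuits, because a circuit of size close to $2^n$ must add nodes in small batches when about half of them have been processed.

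Together, Theorems 2 and 3 show that the algorithm of Korhonen and Parviainen is an optimal dynamic program up to a constant factor in the exponent.

**Corollary 4.** *We have $L(n,w)=2^{\Theta(n+w\log w)}$ uniformly for $2\le w\le n/2$.*

## 2 PRELIMINARIES

### 2.1 Tree-width

Logarithms are binary, and $[k]=\{1,\dots,k\}$.

Consider a rooted tree whose vertices are subsets of $N$, called *bags*. A node is *new* in a bag if it belongs to that bag but not to the parent bag. All nodes of the root bag are new. The tree is a *tree-decomposition* of a graph on $N$ if each node is new in exactly one bag and each edge lies in a bag. Its *width* is the largest bag size minus one, and the *tree-width* of the graph is the least possible width.

A tree-decomposition is *smooth* if all bags have $w+1$ nodes and each non-root bag has one new node. We use the following standard facts about a graph with $n>w$ vertices and tree-width at most $w$ (see Bodlaender, 1996, 1998).

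1. It has a smooth tree-decomposition.
2. It has at most $wn-\binom{w+1}{2}$ edges.
3. Contracting edges cannot create a clique on $w+2$ vertices.

### 2.2 Bayesian networks

The *family* of $v$ in a DAG $A$ is $\{v\}\cup A_v$. The *skeleton* of $A$ is obtained by ignoring the directions of the arcs, and the *moralised graph* by making every family a clique. The tree-width of $A$ is that of its moralised graph. Every clique of a graph lies in a bag of each tree-decomposition. Hence $A$ has tree-width at most $w$ exactly when some tree-decomposition of width at most $w$ has each family inside a bag.

Let $\mathcal D_{n,w}$ be the set of such DAGs. The input consists of the scores $f_v(S)$ with $|S|\le w$. The vector $\chi_A$ has a one in coordinate $(v,S)$ if $A_v=S$, and a zero otherwise. Thus $f(A)=\chi_A\cdot f$, and $P_{n,w}$ is the convex hull of $\{\chi_A:A\in\mathcal D_{n,w}\}$.

### 2.3 Dynamic programs and linear programs

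A *dynamic program* is a circuit whose inputs are local scores and real constants, and whose gates compute the maximum or the sum of two earlier values (see Jukna, 2015). Its size is the number of gates. We define $L(n,w)$ as the least size of a dynamic program that outputs $\max_{A\in\mathcal D_{n,w}}f(A)$ for all integer scores. We assume that every gate has a path to the output.

Assign a set $V_g$ of nonnegative integer vectors to each input or gate $g$. A score input gets its unit vector, and a constant gets the zero vector. A maximum gate gets the union of the sets of its two arguments. An addition gate gets their sumset.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities describing a polyhedron that maps linearly onto $P$, with equations not counted. It cannot increase when we pass to a face or a linear image. The next lemma is standard (cf. Jerrum and Snir, 1982; Martin et al., 1990).

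**Lemma 5.** *In a correct dynamic program, $V_{\rm out}=\{\chi_A:A\in\mathcal D_{n,w}\}$. Moreover, $\operatorname{xc}(P_{n,w})\le2L(n,w)$.*

*Proof.* The output is $\max_{a\in V_{\rm out}}(a\cdot f+c_a)$ for some constants $c_a$. Multiplying $f$ by larger and larger integers shows that $\max_{a\in V_{\rm out}}a\cdot f=\max_A\chi_A\cdot f$ for every integer vector $f$. So $V_{\rm out}$ has convex hull $P_{n,w}$. The only integer points of a 0/1 polytope are its vertices, which proves the first claim.

We may therefore set all constants to zero. Give each gate a variable, and require it to be at least the sum of its arguments (addition) or at least each argument (maximum). The output is then $\min\{y_{\rm out}:By\ge Cf\}$, where $B$ and $C$ have at most two rows per gate. By duality it equals
$$\max\{\lambda^{\mathsf T}Cf:\lambda\ge0,\ B^{\mathsf T}\lambda=e_{\rm out}\}.$$
This holds for all $f$, so $C^{\mathsf T}$ maps the dual feasible region onto $P_{n,w}$. □

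Applied to the algorithm of Silander and Myllymäki, the same argument gives $O(n^22^n)$ inequalities for unrestricted learning.

We also need the *correlation polytope* $\operatorname{COR}(d)$, the convex hull of the matrices $\xi\xi^{\mathsf T}$ with $\xi\in\{0,1\}^d$. Fiorini et al. (2015) proved that its extension complexity is exponential, and Kaibel and Weltge (2015) proved that
$$\operatorname{xc}(\operatorname{COR}(d))\ge1.5^d.\tag{1}$$

## 3 DAGS AS WRITE-ONCE MEMORIES

This section builds the instances used in Theorems 1 and 2. They contain a $k\times k$ array of nodes. Acyclicity forces the nodes of each row to agree on one value, and the width bound forces the nodes of each column to agree on another.

Fix integers $k,\ell\ge1$, and put $q=4k+1$ and $I=[\ell]\times\mathbb Z_q$. For $S\subseteq I$, let $\operatorname{val}(S)\in\mathbb Z_q^\ell$ be the vector whose $h$th coordinate is the sum of all $z$ with $(h,z)\in S$. The following is a fixed-weight variant of a code of Rivest and Shamir (1982).

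**Lemma 6.** *For any $a_1,\dots,a_k\in\mathbb Z_q^\ell$, there are sets $S_1\subset\dots\subset S_k\subseteq I$ with $|S_i|=2i\ell$ and $\operatorname{val}(S_i)=a_i$.*

*Proof.* Treat each coordinate separately, starting from the empty set. Suppose that step $i$ must change its value by $d$. As $q$ is odd, $\mathbb Z_q$ contains $2k$ disjoint two-element sets with sum $d$. Only $2(i-1)<2k$ elements have been used, so one of these pairs is unused. Add it. □

The construction has the following nodes:

- a *reader* $c_{ij}$ for each $i,j\in[k]$;
- three nodes $u_x,l_x,r_x$ for each $x\in I$;
- two nodes $z_0,z_1$;
- any number of padding nodes.

Let $W$ consist of the readers, the nodes $u_x$, and any chosen subset of the padding nodes. Set $w=|W|+|I|$. Without padding,
$$n=k^2+3q\ell+2,\qquad w=k^2+2q\ell.\tag{2}$$

For $T\subseteq I$, write $\langle T\rangle=\{r_x:x\in T\}\cup\{l_x:x\notin T\}$. The *permitted* parent sets are as follows.

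1. For $l_x$ and for padding nodes: the empty set. For $r_x$: the set $\{l_x\}$.
2. For $z_0$: the set $W\cup\langle\emptyset\rangle$. For $z_1$: the set $W\cup\langle I\rangle$.
3. For $u_x$: the sets $\{c_{ij}:i\le h,\ j\in[k]\}$ with $0\le h\le k$.
4. For $c_{ij}$: the sets $\{u_x:x\in S\}\cup\langle T\rangle$ with $S,T\subseteq I$ and $|T|=2j\ell$. With this parent set, $c_{ij}$ *reads* the pair $(\operatorname{val}(S),\operatorname{val}(T))$.

All of these have at most $w$ elements. A DAG is *proper* if it has tree-width at most $w$, all its parent sets are permitted, and each reader is joined to each $u_x$ by an arc in one direction or the other.

**Lemma 7.** *For every proper DAG there are $a_1,\dots,a_k,b_1,\dots,b_k\in\mathbb Z_q^\ell$ such that each $c_{ij}$ reads $(a_i,b_j)$. Conversely, every choice of these $2k$ values arises from a proper DAG.*

*Proof.* In a proper DAG, $u_x$ is a parent of $c_{ij}$ exactly when $c_{ij}$ is not a parent of $u_x$. By rule 3 this does not depend on $j$. So all readers of a row use the same set $S$.

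Suppose that two readers of one column use different sets $T$ and $T'$. These have equal size, so there are $x\in T\setminus T'$ and $x'\in T'\setminus T$. The moralised graph then has the edges $\{r_x,l_{x'}\}$ and $\{r_{x'},l_x\}$. It also has every edge $\{l_y,r_y\}$, and the sets $W\cup\langle\emptyset\rangle$ and $W\cup\langle I\rangle$ are cliques. Contract $\{l_y,r_y\}$ for all $y\ne x,x'$. The contracted vertices, together with $W$ and $l_x,r_x,l_{x'},r_{x'}$, form a clique of size $|W|+|I|+2=w+2$. This is impossible, so all readers of a column use the same set $T$.

For the converse, let $(S_i)$ and $(T_j)$ be the chains that Lemma 6 gives for $(a_i)$ and $(b_j)$. Let $c_{ij}$ use $S_i$ and $T_j$. Give $u_x$ as parents all readers $c_{ij}$ with $x\notin S_i$. These parent sets are permitted, and each reader is joined to each $u_x$.

The graph is acyclic. Indeed, list first the padding nodes, the $l_x$ and the $r_x$. Then, for $i=1,\dots,k$, list the unlisted $u_x$ with $x\in S_i$, followed by row $i$. End with the remaining $u_x$ and $z_0,z_1$. Every arc points forward in this list.

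Finally, extend $(T_j)$ to a maximal chain $\emptyset=R_0\subset\dots\subset R_{|I|}=I$. Consider the path of bags
$$W\cup\langle\emptyset\rangle\cup\{z_0\},\qquad W\cup\langle R_{h-1}\rangle\cup\langle R_h\rangle\quad(h=1,\dots,|I|),\qquad W\cup\langle I\rangle\cup\{z_1\},$$
followed by a singleton bag for each padding node outside $W$. Each node occupies an interval of the path, each family lies in a bag, and no bag has more than $w+1$ nodes. □

## 4 LEARNING WITH LARGE TREE-WIDTH

### 4.1 Linear programs

We begin with Theorem 2. Let $w\ge11$, and take $k=\ell=\lfloor\sqrt{w/11}\rfloor$. By (2), the unpadded construction has width bound $9k^2+2k\le w$. Its number of nodes exceeds its width bound by $4k^2+k+2\le w\le n-w$. We can therefore pad it to have exactly the given $n$ and $w$.

A DAG has at most $k^2|I|$ arcs between the readers and the nodes $u_x$. This is a valid linear inequality for $P_{n,w}$. Make it tight, and set to zero the indicators of all parent sets that are not permitted. Also set to zero the indicators with which a diagonal reader $c_{ii}$ reads two different values. We obtain a face $F$ whose vertices are the proper DAGs with $a_i=b_i$ for all $i$.

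Let $d_0=\lfloor\ell\log q\rfloor$ and fix a surjection $\psi:\mathbb Z_q^\ell\to\{0,1\}^{d_0}$. Define a linear map into $k\times k$ block matrices as follows. The indicator of a parent set with which $c_{ij}$ reads $(a,b)$ contributes $\psi(a)\psi(b)^{\mathsf T}$ to block $(i,j)$. All other indicators contribute zero.

A vertex of $F$ is mapped to $\xi\xi^{\mathsf T}$, where $\xi$ is the concatenation of $\psi(a_1),\dots,\psi(a_k)$. By Lemma 7 every $\xi$ occurs. So $F$ maps onto $\operatorname{COR}(kd_0)$, and $kd_0=\Omega(w\log w)$. Theorem 2 now follows from (1). □

### 4.2 From cliques to networks

We next show that (a) implies (b) in Theorem 1. Let $G$ have $m$ vertices, and let $(\log m)^\alpha\le\kappa\le\log m$. Use the unpadded construction with
$$k=\lceil\sqrt\kappa\,\rceil,\qquad \ell=\lceil k\log m/\log q\rceil.$$
Write $\kappa=\kappa_1+\dots+\kappa_k$ with $0\le\kappa_i\le k$. Since $q^\ell\ge m^k$, a change of base gives a surjection $\psi_i$ from $\mathbb Z_q^\ell$ onto the $\kappa_i$-tuples of vertices of $G$.

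Suppose that $c_{ij}$ reads $(a,b)$. For $i=j$, call it *satisfied* if $a=b$ and the entries of $\psi_i(a)$ are pairwise adjacent. For $i\ne j$, call it satisfied if every entry of $\psi_i(a)$ is adjacent to every entry of $\psi_j(b)$. By Lemma 7, $G$ has a $\kappa$-clique if and only if some proper DAG satisfies all readers.

A parent set that is not permitted gets score $-1$. A permitted parent set gets one point for each arc it creates between a reader and a node $u_x$. A reader's parent set gets one more point if it satisfies the reader. All scores lie in $[-1,n]$. A DAG in $\mathcal D_{n,w}$ has score at most $k^2|I|+k^2$, with equality exactly when it is proper and satisfies all readers.

By (2), $n=O(\kappa\log m/\log\kappa)$. Hence the score table can be written in time $2^nn^{O(1)}m^{O(1)}=m^{o(\kappa)}$. Also $\log n=O(\log\log m)$ and $\log\kappa\ge\alpha\log\log m$, so
$$n\log n=O(\alpha^{-1}\kappa\log m).$$
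Time $O(n^{\varepsilon n})$ for learning therefore gives time $m^{O(\varepsilon\kappa/\alpha)}$ for the clique problem. As $\varepsilon$ is arbitrary, (b) follows.

### 4.3 From networks to cliques

Assume (b). Fix $0<\beta<1/4$, and put $k=\lceil n^\beta\rceil$ and $s=\lceil n/k\rceil$. We may assume that $w<n$ and that $n$ is large.

Take an optimal DAG, a topological order, and a smooth tree-decomposition of its moralised graph. Cut the order into $k$ intervals of at most $s$ nodes.

Cut the tree into edge-disjoint *pieces* as follows. While at least $s$ edges remain, take a deepest bag with at least $s$ edges below it. Each branch at this bag has at most $s$ edges. Remove branches until between $s$ and $2s$ edges have been removed, keeping the bag itself. These branches and the bag form a piece. What is left at the end is also a piece.

The tree has fewer than $n$ edges, so there are at most $k$ pieces. Number them in reverse order of removal, and append pieces consisting of just the root bag until there are exactly $k$. The top bag of each piece $j>1$ then belongs to an earlier piece $\phi(j)$.

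An *outline* is any collection of the following data, where parts may be empty.

1. A partition of $N$ into sets $M_1,\dots,M_k$ of size at most $s$.
2. Sets $B_1,\dots,B_k$ of size $w+1$, and indices $\phi(j)<j$ with $|B_j\mathbin{\triangle}B_{\phi(j)}|\le4s$ for $j>1$.
3. A partition of $N\setminus B_1$ into sets $N_1,\dots,N_k$ of size at most $2s$.
4. An index $j(v)\in[k]$ for each node $v$, and integers $\theta_{ij}\in[-n^2,n^2]$ for $i,j\in[k]$.

The optimal DAG yields an outline. The $M_i$ are the intervals, $B_j$ is the top bag of piece $j$, and $N_j$ holds the new nodes of its other bags. Piece $j(v)$ contains the family of $v$, and $\theta_{ij}$ is the total score of the nodes $v\in M_i$ with $j(v)=j$.

Given $B_{\phi(j)}$, there are at most $(en/4s)^{4s}\le k^{4s}$ choices for $B_j$. The number of outlines is therefore at most
$$k^{3n}\cdot2^n\cdot k^k\cdot k^{4sk}\cdot(2n^2+1)^{k^2}=n^{O(\beta n)}.$$

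For each outline we build a graph with $2k$ independent vertex classes.

- *Row class $i$* consists of the orderings of $M_i$.
- *Column class $j$* consists of the smooth tree-decompositions with root bag $B_j$ whose other bags have the nodes of $N_j$ as their new nodes, and which contain the bag $B_{j'}$ whenever $\phi(j')=j$.

A member of a column class is specified by giving, for each new node, the parent bag and the node it replaces. So each class has at most $n^{4s}$ members.

Join vertices from different row classes, and likewise from different column classes. Join $a$ in row class $i$ to $b$ in column class $j$ if the nodes $v\in M_i$ with $j(v)=j$ can be given parent sets such that:

- their total score is at least $\theta_{ij}$;
- each family lies in a bag of $b$;
- each parent of $v$ lies in $M_1\cup\dots\cup M_{i-1}$ or precedes $v$ in $a$.

The nodes can be optimised separately, so this test takes time $2^nn^{O(1)}$.

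A $2k$-clique picks one vertex from each class. Its orderings concatenate to an order of $N$. Its column vertices glue along the bags $B_j$ into a tree-decomposition, because each node is new exactly once. Hence the clique yields a DAG in $\mathcal D_{n,w}$ of score at least $\sum\theta_{ij}$. Conversely, the outline of the optimal DAG has a $2k$-clique. So the optimum is the largest $\sum\theta_{ij}$ over outlines whose graph has a $2k$-clique.

Pad each graph with isolated vertices to size $m=2kn^{4s}$. Then $\log m=\Theta(n^{1-\beta}\log n)$, so $(\log m)^\beta\le2k\le\log m$. Apply (b) with $\alpha=\varepsilon=\beta$. The total time is
$$n^{O(\beta n)}\bigl(m^22^nn^{O(1)}+m^{2\beta k}\bigr)=n^{O(\beta n)}.$$
Since $\beta$ is arbitrary, (a) holds. This completes the proof of Theorem 1. □

## 5 LEARNING WITH SMALL TREE-WIDTH

We now prove Theorem 3, starting with the upper bound.

### 5.1 The algorithm

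The algorithm grows a tree-decomposition from the root while remembering only a few bags. As in Korhonen and Parviainen (2013), each bag carries an order that guarantees acyclicity.

A *frame* is a sequence of at most $w+1$ distinct nodes. A *state* is a triple $(M,U,F)$. Here $M\subseteq N$ is the set of nodes introduced so far, and $F$ is a set of at most $\log(n+1)+2$ frames over $M$. The set $U$ holds the introduced nodes that have no parent set yet, and each of them must occur in a frame of $F$. There are three moves, each allowed whenever its result is a state.

**Extend:** Copy a frame of $F$, delete any of its entries, and insert a node $v\notin M$ anywhere. Add the resulting frame to $F$, and add $v$ to $M$ and $U$.

**Score:** Choose $v\in U$, a frame of $F$ containing $v$, and a set $S$ of entries preceding $v$ in that frame. Remove $v$ from $U$ and gain $f_v(S)$.

**Discard:** Remove a frame from $F$.

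Every move increases $3|M|-|U|-|F|$, so the state graph is acyclic. It has $2^nn^{O(w\log n)}$ states and moves. We compute a path of maximum gain from $(\emptyset,\emptyset,\{()\})$ to $(N,\emptyset,\emptyset)$. This is a dynamic program with at most two gates per move.

**Lemma 8.** *The maximum gain is $\max_{A\in\mathcal D_{n,w}}f(A)$.*

*Proof.* A path gives each node exactly one parent set. Make each frame a child of the frame from which it was copied. Each node is then new exactly once, so the frames form a tree-decomposition of width at most $w$ that covers all families. By induction, some linear order of $M$ agrees with all frames created so far, since the new node can be inserted between its neighbours in the new frame. All arcs respect this order. Thus the path describes a DAG in $\mathcal D_{n,w}$ whose score is the gain.

Conversely, let $A\in\mathcal D_{n,w}$. Take a tree-decomposition of width at most $w$ and add an empty root. By contracting and subdividing edges, arrange that each other bag has exactly one new node. Order all bags by one topological order of $A$.

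Create the bags in depth-first order, always visiting a child with a largest subtree last. After creating a bag, score each node of $U$ whose family lies in it. Then discard every frame all of whose children have been created.

These discards are allowed. If $v\in U$, then its family lies in a bag $B$ that has not been created. The lowest created ancestor of $B$ contains $v$, and it is kept because it has an uncreated child.

When a bag is created, we hold that bag, its parent, and those higher ancestors at which the search entered a child other than the last. Each such descent at least halves the subtree size. So we hold at most $\log(n+1)+2$ frames, and the path has gain $f(A)$. □

### 5.2 Decomposing dynamic programs

Let $(X,Y,Z)$ be a partition of $N$ into three *colour classes*. A set $\mathcal B\subseteq\mathcal D_{n,w}$ is a *box* for this partition if it is closed under the following operation. Given two members and a colour class, take the parent sets of that class from the first member and all other parent sets from the second.

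**Lemma 9.** *For every real $h$ with $1\le h<n$, the set $\mathcal D_{n,w}$ is a union of at most $L(n,w)$ boxes whose partitions satisfy $|Y|\le|X|\le h<|X|+|Y|$.*

*Proof.* Take a smallest dynamic program. For an input or gate $g$, let $C_g$ be the set of nonnegative integer vectors $c$ with $c+V_g\subseteq V_{\rm out}$. This set is nonempty because $g$ has a path to the output. By Lemma 5, there is therefore a set $N_g\subseteq N$ such that every vector in $V_g$ selects one parent set for each node of $N_g$ and nothing else. Every vector in $C_g$ does the same for $N\setminus N_g$. The arguments of a maximum gate have the same set $N_g$ as the gate, and the sets of the arguments of an addition gate partition it.

Given $A\in\mathcal D_{n,w}$, descend from the output. Maintain $|N_g|>h$ and a representation $\chi_A=a+c$ with $a\in V_g$ and $c\in C_g$. At a maximum gate, move to an argument whose vector set contains $a$. At an addition gate, write $a=a'+a''$ according to the two arguments. If one argument has more than $h$ nodes, move to it and add the other summand to $c$.

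An input has at most one node. So the descent stops at an addition gate $g$ whose arguments $g',g''$ both have at most $h$ nodes. The set $V_{g'}+V_{g''}+C_g$ encodes a box of the required kind that contains $A$, and it depends only on $g$. □

### 5.3 A family of hard networks

Let $w\ge2$ and $p=\lfloor n/w\rfloor$. From now on $p$ exceeds a sufficiently large absolute constant.

Let $Q$ be a rooted binary tree with $p$ vertices in which the two, possibly empty, subtrees at each vertex differ in size by at most one. Replace each vertex by a downward path of $w$ *positions*, called a *segment*. The root segment also takes the $n-wp$ leftover positions. Attach the first position of each non-root segment below the last position of its parent segment. This gives a rooted tree on $n$ positions.

Let $R(x)$ be the set of the $w$ nearest proper ancestors of position $x$, or of all its proper ancestors if there are fewer. A *labelling* is a bijection $\pi$ from the positions to $N$. It defines a DAG $A_\pi$ in which $\pi(x)$ has parent set $\pi(R(x))$. This DAG has three properties.

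- Its families, arranged along the tree, form a tree-decomposition. So $A_\pi\in\mathcal D_{n,w}$.
- It has exactly $wn-\binom{w+1}2$ arcs, since the top $w$ levels form a path.
- Its skeleton has maximum degree at most $3w$, since a position has at most two descendants at each distance $1,\dots,w$.

Fix a box, and let $\Pi$ be the set of labellings $\pi$ with $A_\pi$ in the box. Suppose that $\Pi$ is nonempty. Fix $\pi_0\in\Pi$, and let $H$ be the skeleton of $A_{\pi_0}$. A labelling colours each position with the colour of its node. Call a non-root position a *change* if its colour differs from that of the position directly above it. The next lemma shows that each change severely restricts the labelling.

**Lemma 10.** *Let $\pi\in\Pi$, let $x$ be a change, and let $b$ be the position directly above $x$. Then $\pi(a)$ is adjacent to $\pi(b)$ in $H$ for every $a\in R(x)\setminus\{b\}$.*

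*Proof.* Let $P$ be the colour class of $\pi(x)$. Form $A$ by taking the parent sets of $P$ from $A_\pi$ and the others from $A_{\pi_0}$. Form $A'$ in the opposite way. Both lie in the box, so each has at most $wn-\binom{w+1}2$ arcs. Together they have twice that number. Hence $A$ has exactly that number of arcs, and its moralised graph has no edge outside its skeleton.

The nodes $\pi(a)$ and $\pi(b)$ are both parents of $\pi(x)$ in $A$. They are therefore joined by an arc of $A$. Suppose that its head is in $P$. As $\pi(b)\notin P$, it is then an arc of $A_\pi$ from $\pi(b)$ to $\pi(a)$. This is impossible because $a$ is above $b$. So the head is outside $P$, and the arc belongs to $A_{\pi_0}$. □

### 5.4 Choosing the threshold

We choose $h$ so that a colour class of size near $h$ forces many changes. Put $K=p^{1/10}$, and let $|Q_s|$ be the number of segments in the subtree of segment $s$.

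At depth $d$, these sizes are at most $p/2^d$, and by induction they differ by at most one. So the set $\Sigma$ of all subtree sizes has at most $2\log p+2$ elements. Call $s$ *heavy* if $|Q_s|\ge K$. A heavy segment has $2^d\le p/K$, so there are at most $2p/K$ heavy segments.

Let $\rho=\lfloor\delta\log p\rfloor$. Let $\Lambda$ be the set of sums of at most $5\rho+1$ terms from $\Sigma\cup(-\Sigma)$, with repetition allowed. For a small enough absolute constant $\delta>0$,
$$|\Lambda|\le\binom{2|\Sigma|+5\rho+1}{5\rho+1}=p^{O(\delta\log(1/\delta))}\le K.$$
The reals within distance $K^3$ of $\Lambda$ have total length at most $2K^4<\sqrt p$. We can therefore fix
$$t\in\Bigl[\frac n{2w}-2\sqrt p,\ \frac n{2w}-\sqrt p\Bigr]\quad\text{with}\quad\operatorname{dist}(t,\Lambda)>K^3.$$
Apply Lemma 9 with $h=wt$, and let the fixed box be one of those it provides. Then
$$|Z|\ge2w\sqrt p,\qquad |X|,|Y|,|Z|\le n/2+2w\sqrt p.\tag{3}$$

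Identify each non-root segment with the edge of $Q$ above it. Given $\pi$, call this edge *mixed* if the segment contains a change. Choose a maximal matching $M(\pi)$ among the mixed edges greedily, considering heavy edges first. Each edge of $Q$ meets at most four others. Hence there are at most $5|M(\pi)|$ mixed edges, and at most five times as many heavy mixed edges as $M(\pi)$ has heavy edges.

**Lemma 11.** *For every $\pi\in\Pi$, one of the following holds:*

1. *$|M(\pi)|\ge K$;*
2. *$|M(\pi)|<K$, and each colour class has at least $2wK$ nodes;*
3. *$M(\pi)$ has at least $\rho$ heavy edges.*

*Proof.* Suppose that all three fail. By (3) and $|Y|\le|X|$, we have $|Y|<2wK$. Since $|X|\le wt<|X|+|Y|$, the number $|X|/w$ is within $2K$ of $t$.

Let $X'$ be the set of segments whose last position has colour $X$. Apart from the root and at most $5K$ mixed segments, each segment has $w$ positions of one colour. So $|X'|$ is within $5K+2$ of $|X|/w$.

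Write $\mathbf 1$ for the indicator of $X'$. Telescoping along paths from the root gives
$$|X'|=\mathbf 1(\mathrm{root})\,p+\sum_{s\ne\mathrm{root}}\bigl(\mathbf 1(s)-\mathbf 1(\mathrm{parent}(s))\bigr)|Q_s|.$$
Only mixed segments contribute to the sum. The root term and the at most $5\rho$ heavy terms add up to an element of $\Lambda$. The other terms total at most $5K^2$ in absolute value. Thus $\operatorname{dist}(t,\Lambda)\le5K^2+7K+2<K^3$, a contradiction. □

### 5.5 Counting the labellings in a box

We need one estimate on factorials.

**Lemma 12.** *Let $0\le u\le n/2$. Let $m_1\ge m_2\ge m_3\ge0$ be integers with sum $n-u$ and $m_1\le n/2+2w\sqrt p$. Then*
$$m_1!\,m_2!\,m_3!\le n!\,(n+1)^3\,2^{-n+64w-m_3}\,(16/n)^u.$$

*Proof.* Put $n'=n-u$ and $x_j=m_j/n'$. We claim that the entropy $\eta$ of $(x_1,x_2,x_3)$ satisfies
$$\eta\ge1+x_3-4\max\{0,x_1-\tfrac12\}^2.$$
For $x_1\le1/2$, concavity reduces this to the extreme points $(\frac12,\frac12,0)$, $(\frac12,\frac14,\frac14)$ and $(\frac13,\frac13,\frac13)$, where it holds. For $x_1\ge1/2$, recall that the binary entropy of $z$ is at least $4z(1-z)$, and hence at least $2z$ when $z\le1/2$. The chain rule then gives $\eta\ge4x_1(1-x_1)+2x_3$, which implies the claim.

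Since $u\le n'$ and $wp\le2n'$,
$$\frac{4(2w\sqrt p+u/2)^2}{n'}\le\frac{32w^2p+2u^2}{n'}\le64w+2u.$$
It follows that $n'\eta\ge n+m_3-64w-3u$. Now use the standard bound $n'!/(m_1!\,m_2!\,m_3!)\ge2^{n'\eta}/(n+1)^3$ (Cover and Thomas, 2006, Theorem 11.1.3), together with $n'!\le n!\,(2/n)^u$. □

Fix a matching $M$ of $Q$ with $r$ edges, so that $wr\le n/2$. A labelling $\pi\in\Pi$ with $M(\pi)=M$ can be specified in three steps.

**Colours.** Specify the colours in the root segment and in the at most $5r$ segments whose edges belong to or meet $M$. There are at most $3^{2w+5wr}$ choices. No other segment is mixed, so all remaining colours are determined from the top down.

**Nodes above changes.** For each edge of $M$, let $x$ be the first change in its segment. The set $R(x)$ has $w$ positions and lies in the two segments joined by that edge. These $r$ sets are therefore disjoint. By Lemma 10, each can be labelled in at most $n(3w)^{w-1}$ ways.

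**Other nodes.** If $m_1\ge m_2\ge m_3$ nodes of the three colours remain, they can be placed in at most $m_1!\,m_2!\,m_3!$ ways. By (3), Lemma 12 applies with $u=wr$.

Multiplying, we find at most $n!\,B\,y^r$ such labellings, where
$$B=(n+1)^3\,3^{2w}\,2^{-n+64w}=2^{-n+O(w+\log p)},$$
$$y=3^{5w}\,n\,(3w)^{w-1}(16/n)^w\le C^wp^{1-w},\qquad C=16\cdot3^6.$$
In case 2 of Lemma 11 we have $m_3\ge wK$, so the bound improves by a factor $2^{-wK}$.

It remains to sum over $M$. For $p\ge2C$ and $w\ge2$,
$$\sum_M(2^wy)^{|M|}\le\exp(p\,2^wy)\le\exp(4C^2)=:E.$$
Cases 1 and 2 thus contribute at most $n!\,BE\,2^{-wK}$ labellings each.

In case 3, choose $\rho$ heavy edges first and then the rest of $M$. This case contributes at most $n!\,BE\,(2py/K)^\rho$ labellings. Since $w-2+\frac1{10}\ge\frac w{20}$ for $w\ge2$,
$$2py/K\le2\,(Cp^{-1/20})^w\le p^{-w/40}.$$
Altogether,
$$\frac{|\Pi|}{n!}\le BE\bigl(2\cdot2^{-wK}+p^{-w\rho/40}\bigr)=2^{-n-\Omega(w\log^2p)}.$$
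By Lemma 9, at most $L(n,w)$ boxes account for all $n!$ labellings. Hence $L(n,w)\ge2^{n+\Omega(w\log^2p)}$, which completes the proof of Theorem 3. □

*Proof of Corollary 4.* The program of Korhonen and Parviainen has size $2^{O(n)}n^w$. This is $2^{O(n+w\log w)}$ because $w\log(n/w)\le n$. Theorem 2 and Lemma 5 give $L(n,w)\ge2^{\Omega(w\log w)}$, which suffices for $w>cn$. For $w\le cn$, combine this with the bound $L(n,w)\ge2^n$ from Theorem 3. □

**Remark 13.** The decomposition built in Lemma 7 is a path. So Theorem 2, and the implication from (a) to (b) in Theorem 1, also hold for bounded path-width.

**Remark 14.** All our results concern arbitrary score tables, and we do not claim them for a particular statistical score such as BDeu. The hard instances of Theorem 1 have width proportional to $n$. For fixed $w$, the lower bound is asymptotic and applies only to programs built from maximisation and addition. It does not cover methods that use cancellation, such as fast subset convolution (Björklund et al., 2007).
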